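# Pre-determined total variation convergence of the Gibbs sampler from a cold start in large hierarchical models

Claude

*Autonomous unpublished manuscript*

This article shows how to compute in advance, with vanishing error as the number of groups grows, the total variation distance between a Gibbs sampler and its hierarchical posterior. The sampler may start at a point far from the mode, and the random effects need not be approximately Gaussian or be updated jointly. The distance agrees with that between two product measures, which are obtained by running a deterministic recursion of EM type from the same point. Under a Lindeberg condition it is $\operatorname{erf}(\sqrt{G_t}/2)$, where $G_t$ is the amount by which the EM objective has still to rise after $t$ iterations. We assume conditionally independent groups, a compact parameter space of fixed dimension, smoothness and moment bounds, mixing of the single-group update, and blockwise concavity. We also assume that the recursion converges to a non-degenerate interior mode carrying the posterior mass. The results apply as $t$ grows at any speed, and the product formula holds for all $t$ if the start is cold.

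KEY WORDS: Burn-in; Convergence profile; EM algorithm; Generalized linear mixed models; Local asymptotic normality; Markov chain Monte Carlo.

## 1 Introduction

A user of the Gibbs sampler would like to know, before running it, how far it will be from the posterior after $t$ iterations. Roberts and Sahu (2001) preferred this distance as a criterion but set it aside, partly because it depends on the starting point. They used instead the rate of convergence of a Gaussian approximation, located by the EM algorithm. In support, they proved that convergence times converge when a sequence of targets and their full conditionals converge.

Two features limit that theorem. First, the dimension is fixed. In a hierarchical model the dimension grows with the data, and individual random effects do not become Gaussian. Second, the start is fixed on the scale on which the posterior converges. It therefore lies within a bounded number of standard deviations of the mode, where little burn-in remains to be done. Roberts and Sahu left open what happens away from normality and in high dimensions.

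This article removes both restrictions for regular models with $n$ conditionally independent groups and a fixed number of global parameters. We associate with the sampler a deterministic recursion, called the *forecast*. Suppose that it converges to a non-degenerate mode which carries the posterior mass, and that the smoothness, moment, mixing and concavity conditions of Section 4 hold. Then, as $n$ and $t$ grow, the forecast determines

- the joint law of all the parameters and latent variables, up to a vanishing total variation error;
- the distance of that law from the posterior, and hence the burn-in from a cold start.

Under a further Lindeberg condition, the conclusion is

$$\sup_A|\Pr(\text{state at time }t\in A)-\pi_n(A)|=\operatorname{erf}\!\left(\tfrac12\sqrt{G_t}\right)+o(1),\tag{1}$$

where $G_t$ is the gap between the limiting and current values of the EM objective. No other feature of the model enters.

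The link between EM and Gibbs *rates* is due to Sahu and Roberts (1999) and others, building on the Gaussian theory of Roberts and Sahu (1997). Kamatani (2014) proves an autoregressive limit for data augmentation started within $O(n^{-1/2})$ of the mode. The closest work on hierarchical models is that of Ascolani and Zanella (2024) and Ascolani, Roberts and Zanella (2024). They bound mixing times for two-level models with exponential family priors, from initial laws whose density relative to the posterior is bounded.

For point starts, Jin and Hobert (2021) and Yang and Rosenthal (2023) give upper bounds in particular Gaussian models, and Diaconis, Khare and Saloff-Coste (2008) diagonalize conjugate two-component samplers. Jonasson (2026) finds the leading term of the mixing time for a class of discrete mean-field samplers. We know of no earlier determination of the distance itself for a general class of hierarchical samplers started far from the mode.

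Several ingredients come from elsewhere. Barrera and Jara (2020) obtain convergence profiles for small-noise diffusions in fixed dimension by following a deterministic orbit. The objective behind $G_t$ is that of Neal and Hinton (1998). The likelihood expansions and the use of Hellinger transforms follow Le Cam (1986). The new step is to control the whole growing state vector, in total variation, over an unbounded number of iterations.

Section 2 describes the method and Section 3 applies it to three models. The theorem and its proof are in Section 4, and Section 5 discusses limitations.

## 2 Proposed Methodology

### 2.1 The Model and the Sampler

Let $\Theta\subset\mathbb R^p$ be a fixed product of compact intervals, and divide $\theta\in\Theta$ into blocks. The target is

$$\pi_n(d\theta,dz)\propto\exp\Big\{\sum_{j=1}^n\ell_j(\theta,z_j)\Big\}\,d\theta\,dz_1\cdots dz_n .$$

Here $\ell_j$ is the complete-data log-likelihood of group $j$, plus $1/n$ times the log prior. Each $z_j$ lies in a standard Borel space, which may be discrete. The data are regarded as fixed, and the $\ell_j$ may depend on $n$. Write $f_{j,\theta}$ for the conditional law of $z_j$ given $\theta$, and put

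$$L(\theta)=n^{-1}\sum_j\log\int e^{\ell_j(\theta,z)}dz .$$

An iteration of the sampler, with kernel $P$, has two steps. In the *latent step*, each $z_j$ is moved independently by a kernel $K_{j,\theta}$ which preserves $f_{j,\theta}$. This may be an exact draw, or a Gibbs sweep through the components of $z_j$. In the *parameter step*, the blocks of $\theta$ are drawn in turn from their full conditionals.

The sampler starts at $\theta_0$, with independent $z_j\sim q_{j,0}$. Usually the $q_{j,0}$ are point masses. Let $\mu_t$ be its law after $t$ iterations. We write $\|\cdot\|$ for the total variation norm, so that the quantity of interest is

$$D_n(t)=\tfrac12\|\mu_t-\pi_n\|\in[0,1].$$

### 2.2 The Forecast

Put $\bar\theta_0=\theta_0$, and for $t\ge1$ let

$$q_{j,t}=q_{j,t-1}K_{j,\bar\theta_{t-1}},\qquad M_t(\theta)=n^{-1}\sum_j\int\ell_j(\theta,z)\,q_{j,t}(dz).\tag{2}$$

Terms of $\ell_j$ not involving $\theta$ may be dropped here. Obtain $\bar\theta_t$ from $\bar\theta_{t-1}$ by maximizing $M_t$ over each block in turn. With exact latent draws this is the ECM algorithm of Meng and Rubin (1993).

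Let $\hat\theta$ be the mode of $L$ to which the forecast converges, and let $J=-\nabla^2L(\hat\theta)$. Let $w_n$ be the posterior probability of a ball of small fixed radius about $\hat\theta$. Define

$$\Lambda_t=N\big(\bar\theta_t,(nJ)^{-1}\big)\otimes\bigotimes_jq_{j,t},\qquad \Pi_t=N\big(\hat\theta,(nJ)^{-1}\big)\otimes\bigotimes_jf_{j,\bar\theta_t}.$$

The forecast of $D_n(t)$ is

$$\bar D_n(t)=1-\int\min(d\Lambda_t,\,w_n\,d\Pi_t).\tag{3}$$

When $w_n=1$ this is $\frac12\|\Lambda_t-\Pi_t\|$.

In general $\Lambda_t$ is not close to $\mu_t$, nor is $\Pi_t$ close to $\pi_n$. Both ignore the dependence between $\theta$ and $z$, and we shall see that this dependence cancels from the distance. The law which does approximate $\mu_t$ is $\nu_t$, under which

$$\theta\sim N\big(\bar\theta_t,(nJ)^{-1}\big),\qquad \mathcal L(dz_j\mid\theta)\propto\exp\{(\theta-\bar\theta_t)^{\mathsf T}\sigma_j(z_j)\}\,q_{j,t}(dz_j)\tag{4}$$

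independently over $j$. Here $\sigma_j(z)$ is $\nabla\ell_j(\hat\theta,z)$, replaced by zero where its length exceeds $n^{1/10}$. All derivatives in this article are with respect to $\theta$.

Finally, the gap in the objective of Neal and Hinton is

$$G_t=n\{L(\hat\theta)-L(\bar\theta_t)\}+\sum_j\mathrm{KL}(q_{j,t}\,|\,f_{j,\bar\theta_t}).\tag{5}$$

### 2.3 Implementation

```
STEP I:    Run the forecast (2) from the intended starting point.
STEP II:   Find its limit and the matrix J.
STEP III:  Evaluate (3), or (1) and (5) when Corollary 1 applies.
STEP IV:   Take as burn-in the first t at which the value is below the tolerance.
```

When the mode carries the posterior mass we set $w_n=1$. The forecast then involves only one group at a time, and (3) depends only on the law of a sum of independent log-likelihood ratios. Table 1 gives the stopping values implied by (1).

| Distance | 0.5 | 0.25 | 0.1 | 0.05 | 0.01 |
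|---|---|---|---|---|---|
| $G_t$ | 0.91 | 0.20 | 0.032 | 0.0079 | 0.00031 |

Table 1: Limiting total variation distance and the corresponding gap in the EM objective.

## 3 Examples

We consider large-sample versions of three models used by Roberts and Sahu (2001). Priors are positive and smooth on $\Theta$, and rates and precisions are bounded away from zero. Covariates and initial latent values are bounded. The average cross-product matrix of the fixed-effect covariates is uniformly positive definite, and counts have bounded empirical moments of every order. The claims below are verified in Section 4.6.

### 3.1 Pump Failure Model

Let $y_j\sim\text{Poisson}(Tz_j)$ and $z_j\sim\Gamma(\alpha,\beta)$, with $\alpha$ known and a flat prior on $\beta$. The $z_j$ are drawn exactly. With $\rho=\alpha/(\alpha+\bar y)$, the forecast is

$$\bar\beta_t=\rho(T+\bar\beta_{t-1})=\hat\beta+\rho^t(\beta_0-\hat\beta),\qquad\hat\beta=\alpha T/\bar y.$$

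Suppose that $\beta_0$ and $\hat\beta$ stay away from each other and from the ends of $\Theta$. Then, uniformly over $t\ge1$,

$$D_n(t)=\operatorname{erf}\Big(\rho^t\,|\beta_0/\hat\beta-1|\sqrt{n\bar y/8}\Big)+o(1).\tag{6}$$

The distance falls from near one to near zero in a bounded number of iterations around $\log n/\{2\log(1/\rho)\}$.

### 3.2 Logistic Random Effects Model

Each group has a bounded number of binary responses, with

$$\operatorname{logit}p_{jl}=x_{jl}^{\mathsf T}\beta+d_{jl}^{\mathsf T}z_j.$$

The vector $z_j$ has a fixed number of independent centred normal components with unknown precisions, and these components are updated one at a time. This includes the non-centred seed germination model and its extensions to several nested levels.

Theorem 1 applies from any start at which the forecast converges in the sense of (A4) below. If also $w_n\to1$, then (1) holds uniformly over $t\ge\epsilon\log n$, for every $\epsilon>0$.

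### 3.3 Epilepsy Model

In the hierarchically centred parameterization, a patient has latent vector $z=(b_0,\dots,b_4)$, with

$$b_0\sim N(\alpha,1/\tau_0),\qquad b_k\mid b_0\sim N(b_0,1/\tau),\qquad y_k\sim\text{Poisson}\{\exp(x_k^{\mathsf T}\beta+b_k)\}.$$

The latent step draws $b_1,\dots,b_4$ and then $b_0$. The parameter blocks are $\beta,\alpha,\tau,\tau_0$. The dimension grows like $5n$, with only four observations per patient. Theorem 1 again applies from every start satisfying (A4).

## 4 Theoretical Justification

### 4.1 Conditions and Main Result

Throughout, $C$ and $c$ are positive constants not depending on $n$, $t$ or $j$, and $n$ is sufficiently large.

It is convenient to regard $j$ as uniform on $\{1,\dots,n\}$. An array $q=(q_j)$ is then a law for $(j,z)$, with $q(h)=n^{-1}\sum_jq_j(h)$, and $K_\theta$ is a kernel which does not change $j$. Call an array *reachable* if it is obtained from $q_0$, or from some $f_\theta$, by finitely many kernels $K_{\theta'}$ (possibly none), with arbitrary parameter values in $\Theta$.

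**(A1)** Each $\ell_j(\cdot,z)$ is $C^3$, with derivatives of orders one to three bounded by $V(j,z)\ge1$. The kernel $K_{j,\theta}$ draws a variable $\omega$ from a positive density $k_{j,\theta}(z,\cdot)$ and returns a function of $(j,z,\omega)$. Neither this function nor the dominating measure depends on $\theta$. The function $\log k_{j,\theta}$ is $C^2$ in $\theta$, with both derivatives bounded by $W(j,z,\omega)$. For every $r$, we have $E(V^r+W^r)\le C_r$ when $(j,z)$ has any reachable law and $\omega$ is drawn with any $\theta$.

**(A2)** For $t\ge1$, $\ \|K_{j,\hat\theta}^t(z,\cdot)-f_{j,\hat\theta}\|\le V(j,z)\exp\{-t/V(j,z)\}$.

**(A3)** For every block $b$, every $t\ge1$ and every $\theta$, $\ -\nabla_{bb}^2M_t(\theta)\succeq cI$.

**(A4)** The points $\bar\theta_t$ and $\hat\theta$ are at distance at least $c$ from the boundary of $\Theta$. Also $\nabla L(\hat\theta)=0$, $J\succeq cI$, and

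$$\lim_{t\to\infty}\limsup_{n\to\infty}|\bar\theta_t-\hat\theta|=0.$$

None of these conditions concerns the mixing of the full sampler. Condition (A2) refers to one group with $\theta$ frozen, and it does not require a common rate for all groups.

The moment bounds justify the differentiations under integrals below, and they bound the third derivatives of $L$. The radius defining $w_n$ is any fixed radius for which the ball lies in $\Theta$ and $-\nabla^2L\succeq J/2$ on it.

Call the start *cold* if $\bar D_n(t)\to1$ for every fixed $t\ge1$. This holds, for example, if $\sqrt n|\bar\theta_t-\hat\theta|\to\infty$ for every fixed $t$.

**Theorem 1** *Suppose that (A1)–(A4) hold, and let $t=t_n\to\infty$ with $t_n\le n^{1/5}$. Then*

$$\text{(a)}\quad\|\mu_t-\nu_t\|\to0,\qquad\qquad\text{(b)}\quad D_n(t)-\bar D_n(t)\to0.$$

*If $w_n\to1$, the restriction $t_n\le n^{1/5}$ can be dropped. If in addition the start is cold, then*

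$$\sup_{t\ge1}|D_n(t)-\bar D_n(t)|\to0.$$

In the last case, let $T_n(\epsilon)$ and $\bar T_n(\epsilon)$ be the first times $t\ge1$ at which $D_n$ and $\bar D_n$ are at most $\epsilon$. For any $0<\eta<\epsilon$ and all large $n$, we obtain

$$\bar T_n(\epsilon+\eta)\le T_n(\epsilon)\le\bar T_n(\epsilon-\eta).$$

To state the condition for (1), suppose that $q_{j,t}$ and $f_{j,\bar\theta_t}$ are equivalent. Let $\lambda_j$ be their log density ratio, let $m_j$ be their average, and put $v_n=\sum_jm_j(\lambda_j^2)$. The Lindeberg condition is

$$\sum_jm_j\big(\lambda_j^2\,1\{|\lambda_j|>\epsilon\}\big)=o(1+v_n)\quad\text{for every }\epsilon>0.\tag{7}$$

Let $\Gamma_0=n^{-1}\sum_j\operatorname{Var}_{f_{j,\hat\theta}}\nabla\ell_j(\hat\theta,z)$ denote the missing information.

**Corollary 1** *Suppose that (A1)–(A4) hold and $w_n\to1$. Then (1) holds along every sequence $t_n\to\infty$ satisfying (7). If the latent variables are drawn exactly and $\Gamma_0\succeq cI$, every sequence $t_n\to\infty$ satisfies (7).*

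The proof of Theorem 1 has two main parts. We show that $\nu_tP$ is close to $\nu_{t+1}$, with errors that can be summed over $t$. We then show that $\mu_t$ is already close to $\nu_t$ at a large fixed time, when both may still be far from $\pi_n$.

### 4.2 Stability of the Forecast

Call a non-negative sequence *rapid* if it does not depend on $n$ and is $O(t^{-r})$ for every $r$. The symbol $\delta_t$ denotes a rapid sequence which may change from line to line. Positive powers, tail sums and convolutions of rapid sequences are rapid. We also use the following fact.

**(R)** If $0\le x_t\le\delta_t+\sum_{k\le t}\kappa_{t-k}x_k$, where $\kappa$ is rapid and $\sum\kappa_m<1$, then $x_t$ is bounded by a rapid sequence.

Indeed, $1/(1-\sum\kappa_m\zeta^m)$ is smooth on the closed unit disc, so its Taylor coefficients are rapid.

Write $f=f_{\hat\theta}$ and $K=K_{\hat\theta}$. Let $\|h\|_r$ be the supremum of the $L^r(q)$ norm of $h$ over reachable $q$. We have

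$$|K^mh(z)-f_j(h)|^2\le\|K^m(z,\cdot)-f_j\|\,\{K^mh^2(z)+f_j(h^2)\}.$$

Since $Ve^{-m/V}\le r!\,V^{r+1}m^{-r}$ for every $r$, conditions (A1) and (A2) give

$$\|K^mh-f_j(h)\|_r\le\delta_m\|h\|_{2r}.\tag{8}$$

Let $s=\nabla\ell_j(\hat\theta,\cdot)-f_j\{\nabla\ell_j(\hat\theta,\cdot)\}$ and $\Gamma_m=f\{(K^ms)s^{\mathsf T}\}$, so that $|\Gamma_m|\le\delta_m$. Let $(Z,\omega,Z')$ be a transition of $K$ from $f$, and let $v=\nabla\log k_{\hat\theta}(Z,\omega)$. Differentiating $f_\theta K_\theta=f_\theta$ gives

$$E\{s(Z)+v\mid j,Z'\}=s(Z'),\qquad\text{and hence}\qquad E\{K^{m-1}s(Z')\,v^{\mathsf T}\}=\Gamma_{m-1}-\Gamma_m.\tag{9}$$

The complete information is $H=-f\{\nabla^2\ell(\hat\theta,\cdot)\}=J+\Gamma_0$. For any matrix $H$, write $H=H_L-H_U$, where $H_L$ is its block lower triangle, including the block diagonal $H_D$.

**Lemma 1** *Suppose that $a_{-1}=0$ and, for $t\ge0$,*

$$H_La_t-H_Ua_{t-1}-\sum_{m=1}^t(\Gamma_{m-1}-\Gamma_m)a_{t-m}=e_t.$$

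*Then $|a_t|\le\sum_{k\le t}\delta_{t-k}|e_k|$.*

**Proof:** Put $\Gamma(\zeta)=\sum_{m\ge0}\Gamma_m\zeta^m$. The left side is a convolution with generating function

$$\Phi(\zeta)=J+(1-\zeta)\{H_U+\Gamma(\zeta)\}.$$

The $\Gamma_m$ are autocovariances, so $\Gamma(\zeta)+\Gamma(\zeta)^*\succeq\Gamma_0$ for $|\zeta|\le1$. Also $\operatorname{Re}\{1/(1-\zeta)\}\ge\frac12$ there. For a complex unit vector $x$ and $\zeta\ne1$, it follows that

$$\operatorname{Re}\frac{x^*\Phi(\zeta)x}{1-\zeta}\ge\tfrac12x^*(J+H_U+H_U^{\mathsf T}+\Gamma_0)x=\tfrac12x^*H_Dx\ge c.$$

Near $\zeta=1$, the matrix $\Phi(\zeta)$ is close to $J$. Thus $\Phi^{-1}$ is uniformly bounded on the closed disc, and so is each of its derivatives. Its Taylor coefficients are therefore bounded by a rapid sequence. □

**Lemma 2** *We have $|\bar\theta_t-\hat\theta|+\|q_t-f\|\le\delta_t$. If the bound in (A2) can be replaced by $Ve^{-ct}$, then $\delta_t$ may be taken to decay geometrically.*

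**Proof:** Put $a_t=\bar\theta_t-\hat\theta$. For a function $h$, let $\phi_m=K^mh-f_j(h)$. Telescoping gives

$$q_t(h)-f(h)=q_0(\phi_t)+\sum_{k<t}q_k\{(K_{\bar\theta_k}-K)\phi_{t-1-k}\}.\tag{10}$$

By (A1), the first two derivatives of $\theta\mapsto q_k(K_\theta\phi)$ are bounded by $C\|\phi\|_2$. Hence (8) yields

$$|q_t(h)-f(h)|\le\eta_t\|h\|_4,\qquad\eta_t=\delta_t+\sum_{k<t}\delta_{t-k}|a_k|.\tag{11}$$

Put $\epsilon_t=|a_t|+\eta_t$. This sequence is bounded, and $\lim_t\limsup_n\epsilon_t=0$ by (A4).

Now take $h=\nabla\ell(\hat\theta,\cdot)$ in (10), so that $f(h)=0$. Expand each summand to first order in $a_k$. The derivative $\dot K\phi$ of $K_\theta\phi$ at $\hat\theta$ satisfies $\|\dot K\phi\|_4\le C\|\phi\|_8$, so (11) allows us to replace $q_k$ by $f$ in the linear term. By (9),

$$\nabla M_t(\hat\theta)=\sum_{m=1}^t(\Gamma_{m-1}-\Gamma_m)a_{t-m}+O\Big(\delta_t+\sum_{k<t}\delta_{t-k}\epsilon_k^2\Big).$$

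Expanding the first-order conditions for the block maximizations about $\hat\theta$ gives

$$\nabla M_t(\hat\theta)=H_La_t-H_Ua_{t-1}+O(\epsilon_t^2+\epsilon_{t-1}^2).$$

Further, (A3), applied to one block after another, gives $|a_t|\le C(|a_{t-1}|+\eta_t)$. This last bound and Lemma 1 give, with a common rapid sequence,

$$\epsilon_t\le\delta_t+\sum_{k<t}\delta_{t-k}\epsilon_k,\qquad\epsilon_t\le\delta_t+\sum_{k\le t}\delta_{t-k}\epsilon_k^2.\tag{12}$$

Let $C_0=1+\sum\delta_m$ and $\kappa=1/(2C_0^3)$. Choose $t_0$ so that $\limsup_n\epsilon_k<\kappa$ for each $k\ge t_0$. Choose $t_1\ge t_0$ so that, for $t>t_1$, the term $\delta_t$ and the terms with $k<t_0$ contribute at most $\kappa/2$ to either bound in (12).

For large $n$ we have $\epsilon_k\le\kappa$ on $[t_0,t_1]$. If this holds on $[t_0,t-1]$ with $t>t_1$, the first bound gives $\epsilon_t\le C_0\kappa$. The second then gives $\epsilon_t\le\kappa/2+C_0^3\kappa^2=\kappa$. Hence $\epsilon_k^2\le\kappa\epsilon_k$ for all $k\ge t_0$, and (R) proves the first claim.

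Under the stronger form of (A2), the sequences in (8) are geometric. The inverses used in (R) and Lemma 1 then extend analytically and boundedly to a fixed larger disc, so every sequence in the proof is geometric. □

### 4.3 A Single Iteration

Let $Q_t=\bigotimes_jq_{j,t}$. Let $\mathcal H_t$ be the subspace of $L^2(q_t)$ of functions with mean zero in each group, with norm $\|\cdot\|_{\mathcal H}$. For $h\in\mathcal H_t$ put $X(h)=n^{-1/2}\sum_jh(j,z_j)$.

Say that a product probability $\bigotimes p_j$, with $p_j\ll q_{j,t}$, *has score $h$ at $q_t$* if

$$\sum_jq_{j,t}\Big[\Big(\sqrt{dp_j/dq_{j,t}}-1-\frac{h}{2\sqrt n}\Big)^2\Big]\le Cn^{-1/2}.$$

Squared Hellinger distance is subadditive over products. Two products with scores $h$ and $h'$ are therefore within total variation distance

$$C(\|h-h'\|_{\mathcal H}+n^{-1/4}).\tag{13}$$

If $\sup|h|\le n^{1/4}$, let $Q_t[h]$ be the product of the laws proportional to $e^{h/\sqrt n}q_{j,t}$. Taylor expansion gives

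$$\frac{dQ_t[h]}{dQ_t}=\exp\big\{X(h)-\tfrac12\|h\|_{\mathcal H}^2+O\big(n^{-1/2}q_t(|h|^3)\big)\big\}.\tag{14}$$

Call such an $h$ *admissible* if also $q_t(h^4)\le C\log^4n$. In that case $Q_t[h]$ has score $h$. Its array of marginal densities is at most 2, and is within $C\|h\|_{\mathcal H}/\sqrt n$ of 1 in $L^2(q_t)$. In particular, under $Q_t[h]$,

$$E|X(g)|\le C(1+\|h\|_{\mathcal H})\|g\|_{\mathcal H}.\tag{15}$$

At time $t$ we use the local coordinate $u=\sqrt n(\theta-\bar\theta_t)$. Let $s_t$ be $\sigma_j$ centred under $q_{j,t}$. Then $\nu_t$ is the law under which $u\sim N(0,J^{-1})$ and $z\sim Q_t[u\cdot s_t]$. The event $|u|>\log n$ has probability smaller than any power of $1/n$, and we discard it when convenient.

Let $(Z_t)$ be the single-group chain with kernels $K_{\bar\theta_t}$, so that $(j,Z_t)\sim q_t$. Let $v_t=\nabla\log k_{\bar\theta_t}(Z_t,\omega_t)$, and define

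$$A_th=E\{h(Z_t)\mid j,Z_{t+1}\},\qquad g_t=E(v_t\mid j,Z_{t+1}).$$

Thus $A_t$ is a contraction from $\mathcal H_t$ to $\mathcal H_{t+1}$.

**Lemma 3** *Suppose that $\bigotimes p_j$ has score $h$ at $q_t$, that $q_t(h^4)\le C\log^4n$, and that $\theta=\bar\theta_t+u/\sqrt n$ with $|u|\le\log n$. Then $\bigotimes p_jK_{j,\theta}$ has score $A_th+u\cdot g_t$ at $q_{t+1}$.*

**Proof:** Put $R_1=\sqrt{dp_j/dq_{j,t}}$, $R_2=\sqrt{k_\theta/k_{\bar\theta_t}}$ and $Y=(h+u\cdot v_t)/(2\sqrt n)$. Then

$$R_1R_2-1-Y=\Big(R_1-1-\frac h{2\sqrt n}\Big)R_2+\Big(R_2-1-\frac{u\cdot v_t}{2\sqrt n}\Big)+\frac h{2\sqrt n}(R_2-1).$$

The squared $L^2$ norms of the first term sum over $j$ to $O(n^{-1/2})$ by hypothesis. For the other two terms the sums are $O(n^{-1}\log^4n)$, by (A1) and Taylor's formula for $\sqrt{k_\theta}$.

The square root of the density of $p_jK_{j,\theta}$ is $E(R_1^2R_2^2\mid j,Z_{t+1})^{1/2}$. By the conditional Minkowski inequality we may replace $R_1R_2$ by $1+Y$, with the same total error. Let $m$ and $d^2$ be the conditional mean and variance of $Y$. Treating $m\ge-\frac12$ and $m<-\frac12$ separately gives

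$$\big|\{(1+m)^2+d^2\}^{1/2}-1-m\big|\le5(m^2+d^2).$$

The squared norms of the right side sum to at most $25nE(Y^4)=O(n^{-1}\log^4n)$. Finally, $m=(A_th+u\cdot g_t)/(2\sqrt n)$. □

For the parameter step, let $\theta^{t,b}$ be the forecast value just after block $b$ is maximized in iteration $t$. Define $H^t$ and $r_t$ block by block. Row block $b$ of $H^t$ is that of $-\nabla^2M_t(\theta^{t,b})$. Block $b$ of $r_t$ is $\nabla_b\ell_j(\theta^{t,b},\cdot)$, centred under $q_{j,t}$.

Let $\mathcal G(H,S)$ be the kernel from $u$ to $u'$ given by

$$H_Lu'=H_Uu+S+N(0,H_D).$$

For symmetric positive definite $H$, this is the Gibbs sweep for $N(H^{-1}S,H^{-1})$.

**Lemma 4** *For $t\ge1$ there is a set $\Omega_t$ of latent vectors with $Q_t[h](\Omega_t^c)\le C/n$ for every admissible $h$. On $\Omega_t$ we have $|X(s_t)|\le n^{1/20}$. For $z\in\Omega_t$ and $|u|\le\log n$, the parameter step of iteration $t$, in local coordinates, is within $Cn^{-1/4}$ of $\mathcal G(H^t,X(r_t))$ in total variation.*

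**Proof:** Define $\Omega_t$ by

$$|X(s_t)|+|X(r_t)|\le n^{1/20},\qquad\sup_\theta\Big|n^{-1}\sum_j\nabla^2\ell_j(\theta,z_j)-\nabla^2M_t(\theta)\Big|\le n^{-2/5}.$$

Tilting by $h$ changes the mean of each average involved by $O(n^{-1/2}\log n)$. By the Marcinkiewicz–Zygmund inequality, the centred averages have $r$th moments $O(n^{-r/2})$. The same holds for averages of third derivatives. The Sobolev embedding $W^{1,r}(\Theta)\subset C(\Theta)$, for $r>p$, extends the moment bound to the supremum. Markov's inequality now gives the probability bound.

On $\Omega_t$, each full conditional is uniformly strongly log-concave in local coordinates, by (A3). Put $\tilde u=(u'_{\le b},u_{>b})$. Since $\nabla_bM_t(\theta^{t,b})=0$, the gradient of the log conditional density of $u'_b$ is

$$X(r_t)_b-(H^t\tilde u)_b+O(n^{-2/5}|\tilde u|)\qquad\text{for }|\tilde u|\le Cn^{1/20}.$$

By induction on $b$, both this conditional and its Gaussian counterpart put all but exponentially small mass on $|u'_b|\le C'n^{1/20}$. There their log densities differ by a constant plus $O(n^{-3/10})$. Summing over the blocks proves the claim. □

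We need two consequences of Lemma 2. The first is

$$\|A_ts_t+g_t-s_{t+1}\|_{\mathcal H}+\|r_t-s_t\|_{\mathcal H}+|H^t-H|+|q_t(s_ts_t^{\mathsf T})-\Gamma_0|\le\delta_t+C/n.\tag{16}$$

For the last three terms, this follows from Lemma 2 and Hölder's inequality. The term $C/n$ accounts for the truncation in $\sigma_j$.

For the first term, take $|\phi|\le1$ and consider $E[\phi(Z_{t+1})\{s_t(Z_t)+v_t-s_{t+1}(Z_{t+1})\}]$. Replacing the forecast by $(\hat\theta,f)$ and removing the truncation changes this by at most $\delta_t+C/n$. The result is zero by (9). This bounds the $L^1$ norm. The truncation error is smaller than any power of $1/n$ and the $L^4$ norm is bounded, so interpolation gives (16).

The second consequence is that, for $h\in\mathcal H_k$,

$$\|A_{t-1}\cdots A_kh\|_{\mathcal H}\le\delta_{t-k}\,q_k(h^4)^{1/4}.\tag{17}$$

The function on the left is $E\{h(Z_k)\mid j,Z_t\}$. Replace the kernels in the second half of $[k,t]$ by $K$. By Lemma 2, this changes the law of $(j,Z_k,Z_t)$ by at most $\delta_{t-k}$. By (A2), the new law is within $\delta_{t-k}$ of one under which $Z_k$ and $Z_t$ are independent given $j$. This bounds the $L^1$ norm, and we interpolate as before.

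**Lemma 5** *We have $\|\nu_tP-\nu_{t+1}\|\le\delta_t+Cn^{-1/4}$.*

**Proof:** Let $\nu'$ denote $\nu_{t+1}$ written in its own local coordinates. By Lemma 3, (13) and (16), the latent step sends $\nu_t$ to a law of $(u,z)$ within $\delta_t+Cn^{-1/4}$ of $\nu'$. It remains to show that the parameter step, in local coordinates, nearly preserves $\nu'$.

Put $S=X(s_{t+1})$ and $\mathcal I=q_{t+1}(s_{t+1}s_{t+1}^{\mathsf T})$. By Lemma 4 we may replace the step by $\mathcal G(H^{t+1},X(r_{t+1}))$. The distance between this kernel and $\mathcal G(J+\mathcal I,S)$ is at most

$$C\big\{|H^{t+1}-J-\mathcal I|\,(1+|u|+|S|)+|X(r_{t+1}-s_{t+1})|\big\}.$$

By (15) and (16), this contributes at most $\delta_t+C/n$ under $\nu'$.

The kernel $\mathcal G(J+\mathcal I,S)$ exactly preserves the measure

$$\nu''=1_{\Omega_{t+1}}\exp\big(u\cdot S-\tfrac12u^{\mathsf T}\mathcal Iu\big)\,N(0,J^{-1})(du)\,Q_{t+1}(dz).$$

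By (14), the densities of $\nu'$ and $\nu''$ agree up to a factor $1+O(n^{-1/4})$ on $\Omega_{t+1}\cap\{|u|\le n^{1/12}\}$. The complement has $\nu'$ probability $O(1/n)$. Under $\nu''$, the conditional law of $u$ is Gaussian with bounded covariance and mean $O(n^{1/20})$. Its mass outside the set is therefore also negligible, and $\|\nu'-\nu''\|\le Cn^{-1/4}$. □

### 4.4 A Fixed Number of Iterations

**Lemma 6** *Every subsequence has a further subsequence along which $\lim_{t\to\infty}\lim_{n\to\infty}\|\mu_t-\nu_t\|=0$.*

**Proof:** We identify a Gaussian limit for each fixed $t$, and then let $t$ grow.

*The limiting spaces.* For each $t\ge1$, list the components of $A_{t-1}\cdots A_k$ applied to $s_k$, $r_k$ and $g_{k-1}$, for $1\le k\le t$. These functions have bounded moments of every order. Choose a subsequence along which all their inner products converge, together with $J$, $H^t$ and $\Gamma_m$.

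The limiting inner products define finite-dimensional Euclidean spaces $\mathcal E_t$. They also define contractions $A_t:\mathcal E_t\to\mathcal E_{t+1}$ and linear maps $s_t,r_t,g_{t-1}:\mathbb R^p\to\mathcal E_t$. Lemma 1, (16) and (17) pass to the limit.

By choosing a basis from the list, we obtain an $\mathcal E_t$-valued statistic $X_n$ such that $\langle X_n,h\rangle=X(h)+o_P(1)$ for each listed $h$. Under $Q_t$, Lyapunov's theorem shows that $X_n$ converges to the standard normal law $\gamma_t$ on $\mathcal E_t$.

For signed measures $\lambda_n$ and $F\in L^1(du\otimes\gamma_t)$, write $\lambda_n\rightsquigarrow F$ if

$$\inf_{G\in C_c}\Big\{\|F-G\|_{L^1}+\limsup_n\|\lambda_n-G(u,X_n)\,du\,dQ_t\|\Big\}=0.$$

This relation is linear and closed under approximation in norm. It implies $\|\lambda_n\|\to\|F\|_{L^1}$.

Put $e_h(\xi)=\exp(\langle h,\xi\rangle-|h|^2/2)$, the density of $N(h,I)$ relative to $\gamma_t$. Suppose that, for each $u$, a product measure $Q^u$ has score $h(u)$, where $h(u)$ is a combination of listed functions with coefficients affine in $u$. Then, for integrable $\psi$,

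$$\psi(u)\,du\,Q^u(dz)\rightsquigarrow\psi(u)e_{h(u)}(\xi).\tag{18}$$

To see this, fix $u$, truncate the score and use (13) and (14). The density of the resulting tilt is $e_{h(u)}(X_n)+o_P(1)$. It is uniformly integrable, because both it and its limit have mean one. Dominated convergence in $u$ gives (18).

*The limiting chain.* Let $u_0=0$ and $\xi_1\sim\gamma_1$. For $t\ge1$, draw

$$u_t\sim\mathcal G(H^t,r_t^*\xi_t)(u_{t-1},\cdot),\qquad\xi_{t+1}\sim N(A_t\xi_t+g_tu_t,\ I-A_tA_t^*).\tag{19}$$

We claim that $\mu_t\rightsquigarrow F_t$, the density of $(u_t,\xi_t)$. For $t=1$ this follows from Lemma 4, since the first latent step produces exactly $Q_1$.

For the induction, note that the true and Gaussian steps are contractions in norm. It therefore suffices to check that they correspond on a set of densities with dense linear span.

For the latent step, use the densities $\psi(u)e_h(\xi)$ with $\psi\in C_c$. Their span is dense by uniqueness of Laplace transforms. The Gaussian step sends $\psi e_h$ to $\psi e_{A_th+g_tu}$, and Lemma 3 with (18) gives the same answer for the true step. For the parameter step, use $C_c$ itself and apply Lemma 4 with $h=0$. This proves the claim.

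By (18), $\nu_t$ corresponds to the law of $(u,s_tu+\xi)$, with independent $u\sim N(0,J^{-1})$ and $\xi\sim\gamma_t$. Let $\Sigma_t^\circ$ be its covariance, which is bounded below uniformly in $t$. Let $\Sigma_t$ be the covariance in (19). We have shown that

$$\lim_n\|\mu_t-\nu_t\|=\|N(0,\Sigma_t)-N(0,\Sigma_t^\circ)\|.$$

By Pinsker's inequality and the Gaussian formula for KL divergence, it suffices to prove that $\Sigma_t-\Sigma_t^\circ\to0$ in Hilbert–Schmidt norm.

*Forgetting in the limiting chain.* Let $B_{t,k}$ be the linear map from time $k$ to time $t$ obtained by removing the noise from (19). Apply it to $(u_k,h)$, where $u_k$ is bounded and $h$ is the limit of functions with bounded fourth moment. Then

$$\xi_t=A_{t-1}\cdots A_kh+\sum_{i=k}^{t-1}A_{t-1}\cdots A_{i+1}g_iu_i,\qquad H_L^tu_t-H_U^tu_{t-1}=r_t^*\xi_t.$$

The coefficient of $u_i$ in $r_t^*\xi_t$ is the limit of $E\{r_t(Z_t)v_i^{\mathsf T}\}$. It is at most $\delta_{t-i}$ by (17). For fixed $m=t-i$, it tends to $\Gamma_{m-1}-\Gamma_m$ as $i\to\infty$, by Lemma 2 and (9). Also $H^t\to H$.

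Thus $u$ satisfies the equation of Lemma 1, started at time $k$, with

$$|e_t|\le\delta_{t-k}+\sum_{i=k}^t\kappa_{t-i}|u_i|.$$

For $k\ge k_0$ a single rapid sequence $\kappa$ will serve, and its sum tends to zero as $k_0\to\infty$. Lemma 1 and (R) give $|u_t|\le\delta_{t-k}$ once $k_0$ is large. Using (17) again,

$$|B_{t,k}(u_k,h)|\le\delta_{t-k}.\tag{20}$$

The finitely many $k<k_0$ are covered by first advancing to time $k_0$.

For $k\ge2$, let $\Delta_k$ be the covariance after one iteration started from $\Sigma_{k-1}^\circ$, minus $\Sigma_k^\circ$. Put $\Delta_1=\Sigma_1-\Sigma_1^\circ$. Then

$$\Sigma_t-\Sigma_t^\circ=\sum_{k=1}^tB_{t,k}\Delta_kB_{t,k}^*.\tag{21}$$

Starting from $\Sigma_{k-1}^\circ$, the latent step gives $\xi_k=s'u+\xi$. Here $s'=A_{k-1}s_{k-1}+g_{k-1}$, and $\xi$ is standard normal and independent of $u$. Hence $\Delta_k$ is a sum of boundedly many rank-one terms with bounded coefficients. Their factors are coordinate vectors of $\mathbb R^p$ and columns of $s'$, $s_k$ and $r_k$. The same is true of $\Delta_1$, with $s'=0$. By (20), term $k$ of (21) has norm at most $\delta_{t-k}$.

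If $s'=r_k=s_k$ and $H^k=J+s_k^*s_k$, the parameter step is a Gibbs sweep for the conditional law of $u$ given $\xi_k$, and $\Delta_k=0$. By (16) these equalities hold in the limit $k\to\infty$, so $\Delta_k\to0$. For fixed $m$, the maps $B_{t,t-m}$ are bounded, and term $t-m$ of (21) therefore tends to zero. Dominated convergence in $m$ completes the proof. □

### 4.5 Completion of the Proofs

The next lemma explains why the dependence between $\theta$ and $z$ cancels in (3).

**Lemma 7** *Let $Q=\bigotimes q_j$ and $F=\bigotimes f_j$ be sequences of product probabilities. Obtain $Q'$ and $F'$ by multiplying both $q_j$ and $f_j$ by $e^{\psi_j}$ and renormalizing, where $\max_j\sup|\psi_j|\to0$. For bounded $a,b\ge0$,*

$$\int\min(a\,dQ',b\,dF')-\int\min(a\,dQ,b\,dF)\to0.$$

**Proof:** Fix $\alpha\in(0,1)$. The measure $\chi_j=\alpha q_j+(1-\alpha)f_j-q_j^\alpha f_j^{1-\alpha}$ is non-negative. Its mass $d_j$ satisfies $\|q_j-f_j\|^2\le C_\alpha d_j$. Put $x=q_j(e^{\psi_j})$ and $y=f_j(e^{\psi_j})$, so that $|x-y|=o(1)\|q_j-f_j\|$. The corresponding mass after tilting is

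$$d_j'=1-\frac{\alpha x+(1-\alpha)y-\chi_j(e^{\psi_j})}{x^\alpha y^{1-\alpha}}=d_j\{1+o(1)\}+O(|x-y|^2)=d_j\{1+o(1)\},$$

uniformly in $j$. It follows that $\prod(1-d_j')-\prod(1-d_j)\to0$.

Consider the image of $Q+F$ under $dQ/d(Q+F)$, and the corresponding image for the tilted pair. These are measures of mass two on $[0,1]$. We have shown that their integrals of $x^\alpha(1-x)^{1-\alpha}$ agree asymptotically for every $\alpha$. Their integrals of $x$ and $1-x$ equal one.

These functions determine a finite measure on $[0,1]$, by uniqueness of Laplace transforms in $\log\{x/(1-x)\}$. So the two sequences have the same weak limits along any subsequence on which both converge. Integrating $\min\{ax,b(1-x)\}$ gives the result. □

**Proof of Theorem 1:** Markov kernels contract total variation. For fixed $k$ and $k\le t\le n^{1/5}$, Lemma 5 therefore gives

$$\|\mu_t-\nu_t\|\le\|\mu_k-\nu_k\|+\sum_{i\ge k}\delta_i+Cn^{-1/20}.$$

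Let $n\to\infty$ along a subsequence supplied by Lemma 6, and then let $k\to\infty$. Every subsequence has such a further subsequence, so (a) follows.

We next show that, along any sequence $t\to\infty$,

$$\tfrac12\|\nu_t-\pi_n\|-\bar D_n(t)\to0.\tag{22}$$

By Lemma 2, $\nu_t$ concentrates on the ball defining $w_n$. By Laplace's method, the restriction to this ball of the marginal posterior of $\theta$ is within $o(1)$ of $w_nN(\hat\theta,(nJ)^{-1})$.

Put $a=\sqrt n(\bar\theta_t-\hat\theta)$. Along a subsequence with $|a|\to\infty$, both terms in (22) tend to one. We may therefore suppose that $a$ is bounded.

For fixed $u$, Taylor's formula shows that $\bigotimes f_{j,\bar\theta_t+u/\sqrt n}$ has a score at $f_{\bar\theta_t}$, namely the centred version of $u\cdot\nabla\ell(\bar\theta_t,\cdot)$. The argument for (13) shows that this product is within $o(1)$ of $F^u$, the product of the $f_{j,\bar\theta_t}$ tilted by $\exp(u\cdot\sigma_j/\sqrt n)$. Writing $\varphi$ for the $N(0,J^{-1})$ density, we obtain

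$$1-\tfrac12\|\nu_t-\pi_n\|=\int du\int\min\big\{\varphi(u)\,dQ_t[u\cdot s_t],\ w_n\varphi(u+a)\,dF^u\big\}+o(1).$$

The two products carry the same tilt. Lemma 7 removes it for each $u$, and dominated convergence gives (22). Together with (a), this proves (b).

Now suppose that $w_n\to1$. For $t\ge\lfloor n^{1/5}\rfloor$, Lemma 2 gives

$$\sqrt n|\bar\theta_t-\hat\theta|+\sum_j\|q_{j,t}-f_{j,\bar\theta_t}\|\to0$$

uniformly, so $\bar D_n(t)\to0$. Since $D_n$ is non-increasing, (b) shows that it too tends to zero uniformly on this range. With (22), this extends both (a) and (b).

If the start is cold, choose $t_n\to\infty$ so slowly that $\min_{1\le t\le t_n}\bar D_n(t)\to1$. Then $D_n(t_n)\to1$ by (b), and monotonicity of $D_n$ covers all earlier times. □

**Proof of Corollary 1:** Let $\Delta^2=n(\bar\theta_t-\hat\theta)^{\mathsf T}J(\bar\theta_t-\hat\theta)$. The first term of $G_t$ is $\frac12\Delta^2\{1+o(1)\}$. Expand on $\{|\lambda_j|\le\epsilon\}$ and use (7) on the complement. This shows that the KL divergences, in either direction, sum to $v_n/2+o(1+v_n)$. The squared Hellinger distances sum to $v_n/4+o(1+v_n)$.

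If $\Delta^2+v_n\to\infty$, then $\Lambda_t$ and $\Pi_t$ become singular and $G_t\to\infty$. Otherwise, pass to a subsequence on which $\Delta^2+v_n\to d^2$. By Lindeberg's theorem, $\log(d\Lambda_t/d\Pi_t)$ converges under $\Pi_t$ to $N(-d^2/2,d^2)$. Hence $\bar D_n(t)\to\operatorname{erf}(d/\sqrt8)$, while $G_t\to d^2/2$. This proves (1).

With exact draws, $q_t=f_{\bar\theta_{t-1}}$. Put $e=\bar\theta_{t-1}-\bar\theta_t$, which tends to zero. By (A1),

$$v_n=n\{e^{\mathsf T}\Gamma_0e+o(|e|^2)\},\qquad\sum_jm_j(|\lambda_j|^3)\le Cn|e|^3.$$

If $\Gamma_0\succeq cI$, these imply (7). □

### 4.6 Verification for the Examples

*Pump failures.* Take $V=C(1+z)$ and $W=C(1+y_j+\omega)$. Conditions (A1) and (A2) are immediate, and $-M_t''=\alpha/\beta^2$ gives (A3). We have

$$L'(\beta)=\frac{\bar y(\hat\beta-\beta)}{\beta(T+\beta)},\qquad J=\frac{(1-\rho)\alpha}{\hat\beta^2},\qquad\Gamma_0=\frac{\rho\alpha}{\hat\beta^2}.$$

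Together with the explicit forecast, these give (A4) and $w_n\to1$. The calculation in Corollary 1 gives

$$2G_t=n\bar y\rho^{2t}(\beta_0/\hat\beta-1)^2\{1+o(1)\}+o(1)$$

along any $t\to\infty$. For fixed $t$ both sides of (6) tend to one, because the start is cold. This proves (6).

*Logistic model.* The log-likelihood is uniformly Lipschitz in $z$. Hence both $f_{j,\theta}(z')$ and the sweep density $k_{j,\theta}(z,z')$ are within factors $e^{\pm C(1+|z'|)}$ of the normal prior density of $z'$.

The upper bound gives (A1), with $V$ and $W$ quadratic. The lower bound is a uniform Doeblin condition, which gives the geometric form of (A2). It also gives (A3) for the fixed effects, while (A3) for the precisions is immediate.

By Lemma 2, $|\bar\theta_t-\hat\theta|\le Ce^{-ct}$. The Doeblin condition gives

$$\|q_{j,t}-f_j\|\le(1-c)\|q_{j,t-1}-f_j\|+C|\bar\theta_{t-1}-\hat\theta|,$$

so these distances decay geometrically, uniformly in $j$. Now

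$$q_{j,t}-f_{j,\bar\theta_{t-1}}=(q_{j,t-1}-f_{j,\bar\theta_{t-1}})K_{j,\bar\theta_{t-1}},$$

and the density bounds yield $|\lambda_j(z)|\le Ce^{-ct+C|z|}$. The left side of (7) is thus $O(ne^{-crt})$ for every $r\ge2$. This tends to zero for $t\ge\epsilon\log n$ when $r$ is large.

*Epilepsy model.* The conditional of $b_k$ is $\tau$-strongly log-concave. Its mode lies between $\min(b_0,0)-C$ and $\max(b_0,0)+C\log(2+y_k)$. The new $b_0$ is normal, with mean $\kappa\bar b+O(1)$. Here $\bar b$ is the average of $b_1,\dots,b_4$, and $\kappa=4\tau/(4\tau+\tau_0)\le\bar\kappa<1$. Consequently

$$K_{j,\theta}\,e^{r|b_0|}\le C_r(2+|y_j|)^{Cr}e^{\bar\kappa r|b_0|}.$$

By Jensen's inequality, every exponential moment of $z_j$ under a reachable law is bounded by a polynomial in $|y_j|$. Thus (A1) holds with $V=C(2+|y_j|)^Ce^{C|z|}$ and $W=Ve^{C|\omega|}$.

The conditional of $b_k$ is stochastically increasing in $b_0$, and its mean has derivative $\tau\operatorname{Var}(b_k\mid b_0)\le1$. A monotone coupling therefore contracts the expected distance between two values of $b_0$ by $\bar\kappa$ per sweep. By Pinsker's inequality, one further sweep converts this distance into a total variation bound. This proves (A2).

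Finally, the lower bound on the mode keeps the expected negative parts of the $b_k$ bounded. Hence $q_{j,t}(e^{b_k})\ge c$, which gives (A3) for $\beta$. The remaining blocks are immediate.

## 5 Discussion

For the models considered here, the EM recursion contains more information about the Gibbs sampler than its rate. Its whole trajectory, including the early nonlinear part, determines the limiting distance to the posterior. Starting values, parameterizations and blocking schemes satisfying (A1)–(A4) can therefore be compared directly in total variation.

The general formula (3) is needed when (7) fails. For example, a latent update that can reject leaves an atom at its starting point, and then $G_t$ is infinite on a continuous space. The smoothness in (A1) allows Barker's acceptance rule, and Metropolis steps whose acceptance probability does not involve $\theta$. It does not cover general Metropolis steps. The factor $w_n$ allows for multimodality, but in that case the theorem covers only the first $n^{1/5}$ iterations.

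There are other limitations. We give no rate for the error, because Lemma 6 uses compactness, so the theorem is not a finite-sample guarantee. Condition (A4) is verified here only for the pump model, and in the other examples it remains a condition on the starting point. It excludes forecasts which end at a saddle point or on the boundary. Crossed random effects and a growing number of global parameters are also outside the present argument.
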